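\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\CF}{C_0^{\mathrm{FB}}}
\DeclareMathOperator{\supp}{supp}

\title{How Non-Computable Is the Zero-Error Capacity\\ of Noisy Channels with Fixed Alphabets?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-error capacity of a noisy channel cannot be computed from a program for its transition probabilities, even if the alphabets are fixed. We ask how much help a Turing machine needs for this task. For $n$ inputs and $m$ outputs, put $k=\min\{n,m\}$ and $D=(k-1)n-\binom k2$. We show that the least number of parallel queries to the halting problem, for machines that may depend on $n$ and $m$, lies between $D-O(n\log^5 n)$ and $D$. The entire confusability graph needs exactly $D$ queries. The reason for this near equality is combinatorial: the edges of the complete graph on $n$ vertices can be inserted in such an order that all but $O(n\log^5 n)$ of them strictly lower the Shannon capacity. Every order has at least $(n-2)/2$ exceptions. We also show that for $m=n$ the zero-error capacity with feedback, despite its single-letter formula, needs asymptotically twice as many parallel queries as the zero-error capacity without feedback.
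\end{abstract}

\section{Introduction}

Shannon \cite{S56} defined the zero-error capacity $C_0(W)$ of a discrete memoryless channel (DMC) $W$ in 1956 and expressed it through the capacity $\Theta$ of the confusability graph $G_W$. Ahlswede \cite{A70} later expressed it as the maximal error capacity of a 0-1 arbitrarily varying channel (AVC). Both descriptions start from the zeros of $W$. If the transition probabilities are given as computable real numbers, these zeros cannot be recognized by an algorithm. Boche and Deppe \cite{BD} showed that $C_0$ is not Banach-Mazur computable on any fixed alphabets with at least two letters, and that neither Shannon's graph nor Ahlswede's AVC can be constructed effectively from $W$.

The same authors proved non-computability for the zero-error capacity with feedback \cite{BDrel}, and they studied $\Theta$ with the help of the Kolmogorov oracle \cite{BDkol}. Boche, B\"ock and Deppe \cite{BBD} showed that, for fixed alphabets, $C_0$ becomes computable on Blum-Shub-Smale machines, which can test real numbers for equality. These results say whether a machine model suffices, but not how much of its additional power is used. The capacity is only one number attached to the graph. Is it much cheaper to obtain than the graph itself?

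In this paper we answer this question, measuring the cost by the number of parallel queries to the halting problem. Fix $n\ge2$ inputs and $m\ge2$ outputs, allow the machine to depend on $n$ and $m$, and put
\begin{equation}\label{eq:D}
k=\min\{n,m\},\qquad D(n,m)=(k-1)n-\binom k2 .
\end{equation}
We obtain the following costs, with absolute implied constants.
\begin{center}
\begin{tabular}{ll}
\hline
Object to be computed from $W$ & Least number of parallel queries\\
\hline
size of an optimal zero-error code of length one & $k-1$\\
zero-error capacity $C_0$ & $D(n,m)-O(n\log^5 n)$\\
Shannon's confusability graph & $D(n,m)$\\
zero-error capacity with feedback & $nm-O((n+m)\log^3(nm))$\\
Ahlswede's 0-1 AVC & $n(m-1)$\\
\hline
\end{tabular}
\end{center}
The second line is the main result. If $n\to\infty$ and $m/\log^5 n\to\infty$, then the capacity is asymptotically as expensive as the whole graph. Moreover, a single evaluation of $C_0$, at a channel with $O(\log^5 n)$ additional inputs, suffices to compute $G_W$ from $W$.

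Each cost equals the largest number of times that the object can change while zeros of $W$ are successively made positive. Principles of this kind are known from Hertling's levels of discontinuity \cite{H96}, from Ziegler's theory of discrete advice \cite{Z12}, which treats problems of linear algebra, and from the theory of bounded queries \cite{BGGO}. Our contribution is the evaluation of this number for $C_0$, which to our knowledge has not been considered before.

In graph terms, the question is how often $\Theta$ can drop when edges are inserted one at a time into the empty graph on $n$ vertices. The independence number drops only $n-1$ times, and $\Theta$ is known exactly only for special graphs. Nevertheless, we find an order in which $\Theta$ drops at all but $O(n\log^5 n)$ of the $\binom n2$ edges. The building blocks are Paley graphs, whose capacities were found by Lov\'asz \cite{L79}. Known rules for sums and joins (see \cite{K94,LS25}) produce many further exact values. We need, in addition, long sequences of different values in which consecutive graphs differ by a single edge. We obtain them by letting all vertices share one auxiliary graph of polylogarithmic size, which gives each vertex its own small penalty.

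Section~\ref{basic} contains the definitions and the results that we quote. In Section~\ref{jumps} we count the jumps of the confusability graph and of $C_0$. Section~\ref{avc} treats feedback and the average error capacity of Ahlswede's AVC. In Section~\ref{oracle} we translate these counts into statements about Turing machines, including sequential queries and approximation to $O(\log n)$ digits. Section~\ref{concl} discusses what remains open.

\section{Basic Definitions and Results}\label{basic}

Logarithms are to base $2$. A DMC with finite alphabets $\X$ and $\Y$ is a stochastic matrix $W=(W(y|x))$. We write $n=|\X|$ and $m=|\Y|$, and we use $k$ and $D(n,m)$ as in \eqref{eq:D}.

\begin{Definition}
A support is a set $S\subseteq\X\times\Y$ whose rows $S(x)=\{y:(x,y)\in S\}$ are all non-empty. Its columns are the sets $\{x:(x,y)\in S\}$, which may be empty. In the confusability graph $G_S$, two different inputs are adjacent if their rows intersect. We put $\supp W=\{(x,y):W(y|x)>0\}$ and $G_W=G_{\supp W}$.
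\end{Definition}

The Shannon capacity of a graph is $\Theta(G)=\sup_{l}\alpha(G^{\boxtimes l})^{1/l}$, where $\alpha$ is the independence number and $\boxtimes$ is the strong product. It does not increase when edges are added or vertices are deleted. We write $G+H$ for the disjoint union. The join of $G$ and $H$ arises from $G+H$ by adding all edges between the two graphs.

Let $\tau(S)$ be the least total weight of a non-negative weighting of $\Y$ in which every row of $S$ has weight at least $1$. By linear programming duality, it is also the largest total weight of a non-negative weighting of $\X$ in which every column has weight at most $1$.

\begin{Theorem}[Shannon \cite{S56}]\label{shannon}
We have $C_0(W)=\log\Theta(G_W)$. The zero-error capacity with feedback, $\CF(W)$, equals $\log\tau(\supp W)$ if $C_0(W)>0$, and equals $0$ otherwise. Furthermore, $\Theta(G+H)\ge\Theta(G)+\Theta(H)$, with equality if $H$ is a disjoint union of complete graphs.
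\end{Theorem}

Suppose that $S(x')\subseteq S(x)$ for some $x'\ne x$. Then we can replace $x$ by $x'$ in every word of a zero-error code. We call $x$ \emph{dominated}; deleting it does not change $C_0$.

The Lov\'asz number $\vartheta(G)$ is the maximum of $\sum_v\langle\psi,u_v\rangle^2$ over all unit vectors $\psi$ and $u_v$, $v\in V(G)$, in a Euclidean space, such that $u_v\perp u_{v'}$ whenever $v$ and $v'$ are adjacent. We call $G$ \emph{tight} if $\Theta(G)=\vartheta(G)$.

\begin{Theorem}[Lov\'asz \cite{L79}]\label{lovasz}
Every graph satisfies $\Theta(G)\le\vartheta(G)$. A vertex-transitive self-complementary graph with $p$ vertices is tight and has capacity $\sqrt p$.
\end{Theorem}

This applies to the Paley graph $P_p$ for every prime $p\equiv1\pmod4$. The definition gives $\vartheta(G+H)\le\vartheta(G)+\vartheta(H)$. Hence a disjoint union of tight graphs is tight, and the capacities add up. Let $p_1<p_2<\cdots$ be the primes congruent to $1$ modulo $4$. We use the classical facts that $p_j=O(j\log j)$ for $j\geq2$, and that $1,\sqrt{p_1},\sqrt{p_2},\dots$ are linearly independent over $\mathbb Q$ \cite{B40}.

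Ahlswede's 0-1 AVC $\W_S$ has one state for every map $\varphi:\X\to\Y$ with $\varphi(x)\in S(x)$ for all $x$. In state $\varphi$, the input $x$ produces the output $\varphi(x)$. Thus $\W_S$ and $S$ determine each other. Let $C_{\max}$ and $C_{av}$ be the capacities of an AVC for deterministic codes under the maximal and the average error criterion.

\begin{Theorem}[Ahlswede \cite{A70,A78}]\label{ahlswede}
We have $C_{\max}(\W_{\supp W})=C_0(W)$. If a finite AVC $\W$ satisfies $C_{av}(\W)>0$, then $C_{av}(\W)$ is the least ordinary capacity of a DMC in the convex hull of $\W$.
\end{Theorem}

All these quantities depend on $W$ only through $\supp W$, and we use the same symbol for the function of the channel and the function of the support.

\begin{Definition}
Let $F$ be a function of the support. A jump of $F$ along a chain of supports $S_0\subseteq\dots\subseteq S_l$ is an index $i$ with $F(S_i)\neq F(S_{i-1})$. The jump number $J_F(n,m)$ is the largest number of jumps along a chain in $\X\times\Y$. We call $F$ monotone if its values lie in a partially ordered set and $F$ either preserves or reverses the order.
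\end{Definition}

The functions $G_S$, $\alpha(G_S)$, $C_0$, $\CF$, $\W_S$ and $C_{av}(\W_S)$ are monotone. A monotone $F$ takes $J_F(n,m)+1$ different values along a suitable chain. A support has between $n$ and $nm$ elements. Therefore $J_F(n,m)\le n(m-1)$ for every $F$, with equality for $F(S)=\W_S$.

\section{The Jump Number of the Zero-Error Capacity}\label{jumps}

We first consider the confusability graph, which gives the upper bound for $C_0$. The proof is a dimension count, similar in spirit to Kalai's use of rigidity in \cite{K84}.

\begin{Theorem}\label{graph}
Let $n,m\ge2$. The jump number of $S\mapsto G_S$ is $D(n,m)$, and that of $S\mapsto\alpha(G_S)$ is $k-1$.
\end{Theorem}

\begin{proof}
Let $\mathcal V_S$ be the Zariski closure of the set of matrices $MM^{\mathsf T}$, where $M\in\mathbb C^{n\times m}$ vanishes outside $S$. As the closure of a polynomial image of a linear space, $\mathcal V_S$ is irreducible. For $x\neq x'$, the entry $(x,x')$ vanishes on $\mathcal V_S$ exactly when $x$ and $x'$ are not adjacent in $G_S$. If $S\subseteq S'$ and $G_S\ne G_{S'}$, it follows that $\mathcal V_S\subsetneq\mathcal V_{S'}$, and so $\dim\mathcal V_S<\dim\mathcal V_{S'}$.

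Since no row of $S$ is empty, the diagonal of $MM^{\mathsf T}$ can be any vector. Hence $\dim\mathcal V_S\ge n$. On the other hand, $\mathcal V_S$ consists of symmetric matrices of rank at most $k$, and these form a variety of dimension $nk-\binom k2$. Thus there are at most $nk-\binom k2-n=D(n,m)$ jumps.

For the converse, let the inputs $1,\dots,n-k+1$ share one output, and give each further input an output of its own. For $x=n-k+2,\dots,n$ in turn, insert the inputs $1,\dots,x-1$ one at a time into the column that belongs to $x$. Every step creates exactly one edge, and there are $\sum_{j=n-k+1}^{n-1}j=D(n,m)$ steps. Along this chain $\alpha$ falls from $k$ to $1$, by at most one per step. As $1\le\alpha(G_S)\le k$ for every $S$, the second claim follows.
\end{proof}

For the lower bound on $J_{C_0}$ we need four lemmas. The first provides small graphs whose capacities differ very little.

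\begin{Definition}
A scale of rank $r\ge1$ consists of $2r$ pairs $(H_i^+,H_i^-)$ of tight graphs such that the numbers
\[
\varepsilon_i=\Theta(H_i^+)-\Theta(H_i^-),\qquad 1\le i\le 2r,
\]
are positive, have sum at most $1$, and have $4^r$ different subset sums. Its resolution $\gamma\le1$ is the least distance between two subset sums. Its graph $Z$ is the disjoint union, over all $i$, of the joins of $H_i^+$ and $H_i^-$. Its size is $s=2|V(Z)|+|E(Z)|+1$.
\end{Definition}

\begin{Lemma}\label{scales}
\mbox{}
\begin{enumerate}
\item For every $n\ge2$ there is a scale with $2^r\ge n$ and $s=O(\log^4n)$.
\item For every $\eta>0$ there is a constant $c$ such that, for every $n\ge2$, there is a scale with $2^r\ge n$, $s\le cn^\eta$ and $\gamma\ge n^{-c}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Choose $r_0\geq2$ such that $\sqrt{p_{16r}}\le4r$ for all $r\ge r_0$, and let $r=\max\{r_0,\lceil\log n\rceil\}$. The $8r$ numbers $\sqrt{p_{2j}}-\sqrt{p_{2j-1}}$, $1\le j\le 8r$, are positive and different, and their sum is less than $4r$. So we can select $4r$ of them that are at most $1$, say $\beta_1<\dots<\beta_{4r}$. Put $\varepsilon_i=\beta_{2i}-\beta_{2i-1}$. These numbers are positive, and their sum is at most $\beta_{4r}\le1$.

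Each $\varepsilon_i$ has the form $(\sqrt p+\sqrt{p'})-(\sqrt q+\sqrt{q'})$, and no prime is used twice. Hence the subset sums are different. We take $H_i^+=P_p+P_{p'}$ and $H_i^-=P_q+P_{q'}$. Each of these graphs has $O(r\log r)$ vertices, so $s=O(r^3\log^2r)=O(\log^4n)$.

2. Fix an integer $d>4/\eta$. The implied constants may depend on $d$. Put $l=\lceil(\log n)/d\rceil$, $r=dl$ and $K=2d\cdot2^l$. By Dirichlet's approximation theorem there are, for $1\le j\le2d$, positive integers $a_j\le K$ and $b_j$ with
\[
0<\beta_j:=|a_j\sqrt{p_j}-b_j|<1/K .
\]
For every $j$ and every $0\le h<l$ we form one pair. It consists of the disjoint union of $2^ha_j$ copies of $P_{p_j}$ and the edgeless graph on $2^hb_j$ vertices, the one with the larger capacity coming first. The $2r$ differences $2^h\beta_j$ have sum less than $2d\cdot2^l/K=1$. Their subset sums are different, by linear independence and the uniqueness of binary expansions.

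All these graphs have $O(4^l)$ vertices. Hence $s=O(l\,16^l)=O(n^{4/d}\log n)=O(n^\eta)$. The difference of two subset sums is a non-zero algebraic integer of degree at most $4^d$, and all its conjugates have absolute value $O(4^l)$. Its norm is a non-zero integer. Since $4^l\le4n^{2/d}$, this gives $\gamma\ge n^{-c}$ for a suitable $c$.
\end{proof}

We now fix a scale and put $w_i=\Theta(H_i^+)$ and $w=\sum_iw_i$. Let $A$ and $B$ be disjoint non-empty sets with at most $2^r$ elements each. We assign different subsets $\sigma(a)\subseteq\{1,\dots,r\}$ to the elements $a\in A$, and different subsets $\sigma(b)\subseteq\{r+1,\dots,2r\}$ to the elements $b\in B$. The \emph{penalty} of $v\in A\cup B$ is
\[
\delta(v)=\sum_{i\in\sigma(v)}\varepsilon_i .
\]
The set $\mathcal T=\{\delta(a)+\delta(b):a\in A,\ b\in B\}\subseteq[0,1]$ has $|A||B|$ elements, at mutual distance at least $\gamma$. For $t\in\mathcal T$, let $\Gamma_t$ be the graph on $A\cup B\cup V(Z)$ with the following edges:
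\begin{itemize}
\item the edges of $Z$, all pairs inside $A$, and all pairs inside $B$;
\item all pairs between $v\in A\cup B$ and $V(H_i^+)$, for $i\in\sigma(v)$;
\item the pairs $\{a,b\}$ with $a\in A$, $b\in B$ and $\delta(a)+\delta(b)<t$.
\end{itemize}
Passing from one element of $\mathcal T$ to the next adds exactly one edge. The next lemma shows that each of these edges lowers the capacity.

\begin{Lemma}\label{exact}
For every $t\in\mathcal T$ we have $\Theta(\Gamma_t)=\vartheta(\Gamma_t)=w+2-t$.
\end{Lemma}

\begin{proof}
Take $a$ and $b$ with $\delta(a)+\delta(b)=t$. Select these two vertices, the graphs $H_i^-$ for $i\in\sigma(a)\cup\sigma(b)$, and the graphs $H_i^+$ for all other $i$. There are no edges between the selected parts. By Theorem~\ref{shannon}, $\Theta(\Gamma_t)\ge2+w-t$.

It remains to bound $\vartheta(\Gamma_t)$ from above. Let $\psi$ and $u_v$ be as in the definition of $\vartheta$, and write $x_v=\langle\psi,u_v\rangle^2$. For a vertex set $U$, let $\pi(U)$ be the squared length of the projection of $\psi$ onto the span of $\{u_v:v\in U\}$. In particular $\pi(\{v\})=x_v$. Replacing $\psi$ by its normalized projection, if this projection is non-zero, shows that
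\begin{equation}\label{eq:proj}
\sum_{v\in U}x_v\le\vartheta(\Gamma_t[U])\,\pi(U).
\end{equation}
If disjoint sets $U_1,\dots,U_l$ are completely joined to each other, their spans are orthogonal, and so
\begin{equation}\label{eq:bessel}
\pi(U_1)+\dots+\pi(U_l)\le1 .
\end{equation}

Put $\pi_i=\pi(V(H_i^+))$. By \eqref{eq:bessel}, $\pi(V(H_i^-))\le1-\pi_i$. The vertices $v$ with $i\in\sigma(v)$ all lie in $A$ or all lie in $B$. They form a clique that is completely joined to $H_i^+$, so \eqref{eq:bessel} also gives $\sum_{v:\,i\in\sigma(v)}x_v\le1-\pi_i$. Since $H_i^+$ and $H_i^-$ are tight, \eqref{eq:proj} yields
\[
\sum_{v\in V(H_i^+)\cup V(H_i^-)}x_v\le w_i\pi_i+(w_i-\varepsilon_i)(1-\pi_i)
=w_i-\varepsilon_i(1-\pi_i)\le w_i-\varepsilon_i\sum_{v:\,i\in\sigma(v)}x_v .
\]
We sum over $i$ and add the vertices of $A\cup B$. This gives
\begin{equation}\label{eq:reduce}
\sum_{v\in V(\Gamma_t)}x_v\le w+\sum_{v\in A\cup B}(1-\delta(v))\,x_v .
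\end{equation}

Now assign to $a\in A$ and $b\in B$ the intervals
\[
I_a=[0,\,1-\delta(a)),\qquad I_b=[1-t+\delta(b),\,2-t).
\]
Each $I_v$ has length $1-\delta(v)$, and it lies in $[0,2-t)$ because $t\le1$. If $I_a$ meets $I_b$, then $\delta(a)+\delta(b)<t$, so $a$ and $b$ are adjacent. Thus, for every $\xi$, the vertices with $\xi\in I_v$ form a clique. By \eqref{eq:bessel},
\[
\sum_{v\in A\cup B}(1-\delta(v))\,x_v=\int_0^{2-t}\sum_{v:\,\xi\in I_v}x_v\,d\xi\le2-t .
\]
Together with \eqref{eq:reduce} and Theorem~\ref{lovasz}, this proves the lemma.
\end{proof}

The graphs $\Gamma_t$ merge two cliques into one. We will apply this recursively. To do so with few outputs, we keep the supports triangular, so that the same outputs can be used again at every level. For a linearly ordered set $U$, whose elements serve both as inputs and as outputs, put
\[
\Delta_U=\{(u,u):u\in U\},\qquad T_U=\{(u,u')\in U\times U:u\le u'\}.
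\]
A \emph{$\gamma$-jump} is a step of a chain at which $\Theta(G_S)$ falls by at least $\gamma$.

\begin{Lemma}\label{merge}
Let a scale of rank $r$, size $s$ and resolution $\gamma$ be given. Let $A,B,\Omega$ be disjoint sets with $1\le|A|,|B|\le2^r$ and $|\Omega|=s$, where $A\cup\Omega$ is ordered with $A$ before $\Omega$. Let $R\subseteq B\times\Y_B$ be a support with $G_R$ complete, where $\Y_B$ is disjoint from $A\cup\Omega$. Then, on the inputs $B\cup A\cup\Omega$ and the outputs $\Y_B\cup A\cup\Omega$, there is a chain from
\[
S^-=R\cup T_A\cup\Delta_\Omega\qquad\text{to}\qquad S^+=R\cup T_{A\cup\Omega}\cup\bigl(B\times(A\cup\Omega)\bigr)
\]
with at least $|A||B|$ $\gamma$-jumps.
\end{Lemma}

\begin{proof}
Choose $\sigma$ such that $\delta$ increases along the order of $A$. Identify the first elements of $\Omega$ with $V(Z)$, the next ones with $Q$, and the last one with a letter $*$. Here $Q$ contains one new letter for every vertex and every edge of $Z$.

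If $q\in Q$ stands for an edge, let $K_q$ be the set of its two ends. If $q$ stands for a vertex $z$, let $K_q$ consist of $z$ and its neighbours in $A\cup B$. Each $K_q$ is a clique of $\Gamma_t$ and does not depend on $t$. Together, these cliques cover all edges that meet $V(Z)$. For $t\in\mathcal T$ we define
\[
S_t=S^-\cup\{(v,q):q\in Q,\ v\in K_q\}\cup(Q\times\{*\})\cup\{(b,a)\in B\times A:\delta(a)+\delta(b)<t\}.
\]
These supports increase with $t$ and lie between $S^-$ and $S^+$.

The row of $*$ in $S_t$ is $\{*\}$. So the inputs in $Q$ are dominated, and we delete them. The columns then look as follows. Those in $\Y_B$ create exactly the edges inside $B$. The column of $a\in A$ is
\[
\{a'\in A:a'\le a\}\cup\{b\in B:\delta(a)+\delta(b)<t\}.
\]
It is a clique of $\Gamma_t$, because $\delta(a')\le\delta(a)$. These columns cover the edges inside $A$ and the edges between $A$ and $B$. The column of $q\in Q$ is $K_q$, and the remaining columns are singletons. Hence the confusability graph is $\Gamma_t$ together with the isolated vertex $*$. By Lemma~\ref{exact},
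\[
\Theta(G_{S_t})=w+3-t .
\]
This gives $|A||B|-1$ $\gamma$-jumps. In $S^+$ the column of $*$ contains every input, so $\Theta(G_{S^+})=1$. As $w+3-t\ge2$, the step to $S^+$ is one more $\gamma$-jump.
\end{proof}

\begin{Lemma}\label{recursion}
Let $n,m\ge2$, and let a scale with $2^r\ge n$, size $s$ and resolution $\gamma$ be given. Then there is a chain in $\X\times\Y$ with at least $D(n,m)-sn(1+\log n)$ $\gamma$-jumps.
\end{Lemma}

\begin{proof}
We first show the following by induction. For every ordered set $U$ with $N$ elements, $1\le N\le n$, there is a chain from $\Delta_U$ to $T_U$ with at least
\begin{equation}\label{eq:ind}
\binom N2-sN\log N
\end{equation}
$\gamma$-jumps. If $N\le s+1$, this number is not positive. Otherwise split $U$ into consecutive non-empty parts $B$, $A$, $\Omega$, with $|\Omega|=s$ and with $|A|$ and $|B|$ differing by at most one. Then $|A|,|B|\le N/2$.

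Starting from $\Delta_U$, run first the chain for $B$ and then the chain for $A$. During each of these stages, the other letters use separate outputs and form a fixed disjoint union of complete graphs. By Theorem~\ref{shannon} they add a constant to $\Theta$, so all $\gamma$-jumps are preserved. We arrive at $T_B\cup T_A\cup\Delta_\Omega$. Lemma~\ref{merge}, with $\Y_B=B$ and $R=T_B$, continues the chain to $T_U$. The number of $\gamma$-jumps is at least
\[
\binom{|A|}2+\binom{|B|}2+|A||B|-sN(\log N-1)=\binom{N-s}2-sN(\log N-1).
\]
Since $\binom{N-s}2\ge\binom N2-sN$, this proves \eqref{eq:ind}.

We now turn to general alphabets. If $k\le s+1$, then $D(n,m)\le sn$ and there is nothing to prove. Otherwise split the inputs into sets with $|B|=n-k+1$, $|A|=k-1-s$ and $|\Omega|=s$. Let $\Y_B$ consist of one output, and put $R=B\times\Y_B$. The set $\Y_B\cup A\cup\Omega$ has $k\le m$ elements, and any further outputs remain unused.

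Starting from $R\cup\Delta_{A\cup\Omega}$, run the chain for $A$ and then the chain of Lemma~\ref{merge}. We obtain at least $\binom{|A|}2+|A||B|-sn\log n$ $\gamma$-jumps. Now $D(n,m)$ is the number of pairs of inputs that are not contained in $B$, and $\binom{|A|}2+|A||B|$ counts those among them that avoid $\Omega$. The difference is at most $sn$.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{main}
There is an absolute constant $c$ such that, for all $n,m\ge2$,
\[
D(n,m)-cn\log^5n\ \le\ J_{C_0}(n,m)\ \le\ D(n,m).
\]
In particular, $J_{C_0}(n,m)/D(n,m)\to1$ if $n\to\infty$ and $m/\log^5n\to\infty$.
\end{Theorem}

\begin{proof}
Every jump of $C_0$ is a jump of the confusability graph, so the upper bound follows from Theorem~\ref{graph}. The lower bound is Lemma~\ref{recursion}, applied to the first scale of Lemma~\ref{scales}. For the last statement, note that $D(n,m)\ge(k-1)n/2$.
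\end{proof}

\begin{Corollary}\label{order}
The edges of the complete graph on $n\geq2$ vertices can be inserted into the empty graph in such an order that all but $O(n\log^5n)$ of them strictly lower $\Theta$.
\end{Corollary}

\begin{proof}
Take $m=n$, so that $D(n,m)=\binom n2$. Extend and refine the chain of graphs from Theorem~\ref{main} until it runs from the empty to the complete graph in steps of one edge. This does not reduce the number of jumps.
\end{proof}

Next we show that the error term cannot be removed.

\begin{Theorem}\label{loss}
In every insertion order, at least $(n-2)/2$ edges leave $\Theta$ unchanged. For all $n,m\ge2$,
\[
J_{C_0}(n,m)\le\min\Bigl\{\binom n2-\frac{n-2}2,\ 2^m-2\Bigr\}.
\]
\end{Theorem}

\begin{proof}
Let $v$ be one of the $n-2$ vertices that do not lie on the final edge. Let $e=\{u,v\}$ be the last edge at $v$, and let $G$ and $G'$ be the graphs just before and just after its insertion. Then $u$ is the only non-neighbour of $v$ in $G$.

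If $u$ has a further non-neighbour $u'$, map $v$ to $u'$. Otherwise map $u$ and $v$ to the two ends of the final edge. In both cases fix all other vertices. This map sends different non-adjacent vertices of $G$ to different non-adjacent vertices of $G'$. Applying it to every letter of a code gives $\Theta(G)\le\Theta(G')$, so $e$ leaves $\Theta$ unchanged. Each edge arises from at most two vertices $v$. This proves the first statement and, by refining a chain as above, the first bound.

For the second bound, let $\mathcal U(S)$ be the family of all subsets of $\Y$ that contain a row of $S$. Deleting dominated inputs one at a time shows that $C_0(S)$ is determined by the minimal members of $\mathcal U(S)$. The family $\mathcal U(S)$ shrinks along a chain, and it has between $1$ and $2^m-1$ members.
\end{proof}

\begin{Remark}
For $m=\lfloor\log n\rfloor$ we have $J_{C_0}(n,m)<n$, whereas $D(n,m)\sim n\log n$. Thus the last statement of Theorem~\ref{main} needs a growth condition on $m$. Also, an error term that is valid for all $m$ must have order at least $n\log n$.
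\end{Remark}

\section{Feedback and 0-1 AVCs}\label{avc}

The feedback capacity depends on the support and not only on the graph. We now show that, for alphabets of comparable size, it can react to almost every entry. The same holds for the average error capacity of Ahlswede's AVC, because of the known identity (cf.\ \cite{A73})
\begin{equation}\label{eq:av}
C_{av}(\W_S)=\log\tau(S)=\CF(S)\qquad\text{if } C_0(S)>0 .
\end{equation}
To see this from Theorem~\ref{ahlswede}, note that $C_{av}(\W_S)\ge C_{\max}(\W_S)>0$. The convex hull of $\W_S$ consists of all DMCs $V$ with $\supp V\subseteq S$. The ordinary capacity of $V$ is $\min_Q\max_x\mathrm{KL}(V(\cdot|x)\|Q)$, where $Q$ runs over the distributions on $\Y$. The least divergence from $Q$ of a distribution on $S(x)$ is $-\log Q(S(x))$. Minimizing over $V$ first therefore gives $\log\tau(S)$.

\begin{Theorem}\label{feedback}
Let $F(S)$ be either $\CF(S)$ or $C_{av}(\W_S)$. There is an absolute constant $c$ such that, for all $n,m\ge2$,
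\[
nm-c(n+m)\log^3(nm)\ \le\ J_F(n,m)\ \le\ n(m-1).
\]
\end{Theorem}

\begin{proof}
Only the lower bound needs a proof. Let $r=\lceil\log(nm)\rceil$, and let $\Pi$ be the set of the first $r$ primes larger than $r$. The $2^r$ subset sums of the numbers $1/p$, $p\in\Pi$, are less than $1$. They are different, since their reduced denominators are different. Put $N=\sum_{p\in\Pi}(p+1)=O(r^2\log r)$, $a=n-2N-1$ and $b=m-2N-1$. We may assume $a,b\ge1$, since otherwise $nm\le(2N+1)(n+m)$.

Let $\Lambda$ be the symmetric block-diagonal $N\times N$ matrix that has one block $\one\one^{\mathsf T}-I$ of order $p+1$ for each $p\in\Pi$. Here $\one$ denotes an all-ones vector. The inverse of this block is $p^{-1}\one\one^{\mathsf T}-I$. Hence $h=\Lambda^{-1}\one$ equals $1/p$ on the block of $p$, and
\begin{equation}\label{eq:pos}
\Lambda^{-1}(\one-z)\ge0\quad\text{whenever $z\ge0$ has sum at most $1$ on every block.}
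\end{equation}

Choose 0-1 matrices $L$ and $L'$ of formats $a\times N$ and $b\times N$ as follows. Every row has at most one $1$ in each block, and different rows of the same matrix meet different sets of blocks. Put $f=\one-Lh$ and $g=\one-L'h$. After reordering the rows, we have
\[
1\ge f_1>\dots>f_a>0,\qquad 1\ge g_1>\dots>g_b>0 .
\]
For integers $b\ge l_1\ge\dots\ge l_a\ge1$, let $M$ be the $a\times b$ 0-1 matrix with $M_{ij}=1$ exactly when $j\le l_i$. Let $S$ be the support with the $n\times m$ incidence matrix
\[
\begin{pmatrix}M&L&0&0\\0&\Lambda&0&0\\L'^{\mathsf T}&0&\Lambda&0\\0&0&0&1\end{pmatrix}.
\]
The last input is isolated in $G_S$, so $C_0(S)>0$ and \eqref{eq:av} applies. With $f_{a+1}=0$, we claim that
\begin{equation}\label{eq:tau}
\tau(S)=1+2\cdot\one^{\mathsf T}h+\sum_{i=1}^a(f_i-f_{i+1})\,g_{l_i}.
\end{equation}

Define $\mu\in\mathbb R^b$ and $\nu\in\mathbb R^a$ by
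\[
\mu_j=\sum_{i:\,l_i=j}(f_i-f_{i+1}),\qquad \nu_1=g_{l_1},\qquad \nu_i=g_{l_i}-g_{l_{i-1}}\quad(i\ge2).
\]
Both vectors are non-negative, with sums $f_1\le1$ and $g_{l_a}\le1$. Telescoping gives $M\mu\ge f$ and $M^{\mathsf T}\nu\le g$, and it shows that $g^{\mathsf T}\mu$ and $f^{\mathsf T}\nu$ both equal the sum over $i$ in \eqref{eq:tau}. We weight the outputs and the inputs, respectively, by
\[
\bigl(\mu,\ h,\ \Lambda^{-1}(\one-L'^{\mathsf T}\mu),\ 1\bigr)
\qquad\text{and}\qquad
\bigl(\nu,\ \Lambda^{-1}(\one-L^{\mathsf T}\nu),\ h,\ 1\bigr).
\]
These weights are non-negative by \eqref{eq:pos}. The first $a$ rows of $S$ have the weights $M\mu+Lh\ge\one$, and the first $b$ columns have the weights $M^{\mathsf T}\nu+L'h\le\one$. All other rows and columns have weight exactly $1$. The total weights are $1+2\cdot\one^{\mathsf T}h+g^{\mathsf T}\mu$ and $1+2\cdot\one^{\mathsf T}h+f^{\mathsf T}\nu$. This proves \eqref{eq:tau}.

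Start with $l_1=\dots=l_a=1$. Raise $l_1$ to $b$ in steps of one, then raise $l_2$, and so on. Every step enlarges $S$ and strictly lowers \eqref{eq:tau}. We obtain $a(b-1)\ge nm-(2N+2)(n+m)$ jumps.
\end{proof}

For $m=n$, the jump number of $\CF$ is therefore asymptotic to $n^2$, while that of $C_0$ is asymptotic to $n^2/2$.

\section{Computability with a Bounded Number of Oracle Queries}\label{oracle}

A \emph{description} of a computable channel $W$ is the index of a program that, on input $(x,y,t)$, returns a rational number within $2^{-t}$ of $W(y|x)$. Our Turing machines receive a description as input and must be correct for every description. They may depend on $n$ and $m$, and so they may contain finite tables.

A function $F$ of the support has finitely many values. We number them, and \emph{computing $F$} means returning the number of the value $F(W)$. For real-valued $F$ this is equivalent, by a table, to approximating $F(W)$ within a fixed error smaller than half the least distance between two values. In particular, we need no assumption about the computability of $\Theta$ on the set of all graphs.

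\begin{Definition}
A machine uses $q$ revisions if, without an oracle, it prints at least one and at most $q+1$ guesses, the last of which is correct; it need not stop. It uses $q$ sequential queries if it asks an oracle at most $q$ yes-no questions and then stops with the correct result. The queries are parallel if all questions are chosen before the first answer is received.
\end{Definition}

The next lemma and theorem adapt standard arguments (compare \cite{BGGO,H96,Z12}). We give the proofs because our machines may inspect the program for $W$.

\begin{Lemma}\label{list}
Let $S_0\subsetneq\dots\subsetneq S_J$ be supports. There is no Turing machine that, for every $i$ and every description of a channel with support $S_i$, enumerates a set of at most $J$ numbers containing $i$.
\end{Lemma}

\begin{proof}
Assume that $TM$ is such a machine. For an arbitrary index $e$ and $t\ge0$, run $TM(e)$ for $t$ steps and keep at most the first $J$ different numbers printed. Let $i(e,t)$ be the least element of $\{0,\dots,J\}$ that is not among them. This function is total, computable and non-decreasing in $t$. Let $i(e)$ be its limit. Let $V_i$ be the channel whose rows are uniform on the rows of $S_i$, and put
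\[
W_e=\sum_{t\ge0}2^{-t-1}V_{i(e,t)} .
\]
Then $\supp W_e=S_{i(e)}$, and a description of $W_e$ can be computed from $e$. By Kleene's recursion theorem, some $e$ is itself a description of $W_e$. For this $e$ the machine prints at most $J$ numbers, and $i(e)$ is not one of them. This is a contradiction.
\end{proof}

\begin{Theorem}\label{queries}
Let $F$ be a monotone function of the support, and let $J=J_F(n,m)$. For computing $F$,
\begin{enumerate}
\item the least number of revisions is $J$;
\item the least number of parallel queries to the halting problem is $J$;
\item the least number of sequential queries to the halting problem is $\lceil\log(J+1)\rceil$, and no other oracle allows fewer sequential queries.
\end{enumerate}
\end{Theorem}

\begin{proof}
Positivity of a computable number is semi-decidable. So we can enumerate the positive entries of $W$, waiting at first until every row contains one. This produces a computable increasing sequence of supports $S^{(t)}$ that is eventually equal to $\supp W$. The guesses $F(S^{(t)})$ change at most $J$ times.

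Let $\rho(S)\in\{0,\dots,J\}$ be the largest number of jumps along a chain that ends in $S$. If $S\subseteq S'$, then $\rho(S)\le\rho(S')$, and the inequality is strict if $F(S)\ne F(S')$. We have $\rho(\supp W)\ge j$ exactly when $\rho(S^{(t)})\ge j$ for some $t$, and this is a halting question. Hence $J$ parallel queries determine $\rho(\supp W)$, and so does a binary search with $\lceil\log(J+1)\rceil$ queries. We then wait for a $t$ with $\rho(S^{(t)})=\rho(\supp W)$ and return $F(S^{(t)})=F(W)$.

For the lower bounds, take a chain $S_0\subsetneq\dots\subsetneq S_J$ on which $F$ has $J+1$ different values. On this chain a value of $F$ determines the index. A machine with $q$ revisions enumerates at most $q+1$ candidates.

Given a machine with $q$ parallel halting queries, we run the $q$ computations it asks about. The set of those that have stopped passes through at most $q+1$ states, and the last state is the correct answer. Continuing the machine on all these answers side by side again enumerates at most $q+1$ candidates.

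For $q$ sequential queries to any oracle, we try all $2^q$ answer strings side by side. Lemma~\ref{list} now gives $q\ge J$ in the first two cases and $2^q\ge J+1$ in the third.
\end{proof}

Together with Theorems~\ref{graph}, \ref{main} and \ref{feedback}, this establishes the table in the introduction. For sequential queries, the error term usually disappears.

\begin{Corollary}
For all but $O(\log^6N)$ of the integers $2\le n\le N$, and for every $m\ge n$, the least number of sequential halting queries for $C_0$ is exactly
\[
\Bigl\lceil\log\Bigl(\binom n2+1\Bigr)\Bigr\rceil ,
\]
the same as for the confusability graph.
\end{Corollary}

\begin{proof}
If the formula fails for $n$ and some $m\ge n$, there is an integer $q$ with $J_{C_0}(n,m)<2^q\le\binom n2$. By Theorem~\ref{main},
\[
2^q\le\binom n2\le2^q+cn\log^5N .
\]
If $n'<n$ both satisfy this for the same $q$, then $(n-n')n/2\le\binom n2-\binom{n'}2\le cn\log^5N$. So each $q$ accounts for $O(\log^5N)$ integers, and $0\le q\le2\log N$.
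\end{proof}

The jumps in Theorem~\ref{main} may be very small. The next result shows that almost the same cost arises already for $O(\log n)$ digits of $C_0$.

\begin{Theorem}\label{digits}
For every $\eta>0$ there is a constant $c$ such that, for all $n,m\ge2$, approximating $C_0$ within $n^{-c}$ requires at least $D(n,m)-cn^{1+\eta}$ revisions, and at least as many parallel halting queries.
\end{Theorem}

\begin{proof}
Apply Lemma~\ref{recursion} to the second scale of Lemma~\ref{scales}, with $\eta/2$ in place of $\eta$. We obtain at least $D(n,m)-O(n^{1+\eta})$ $\gamma$-jumps, where $\gamma\ge n^{-O(1)}$. Keep the first support and the support after each $\gamma$-jump. Their values of $\Theta$ lie in $[1,n]$ and are at least $\gamma$ apart, so their values of $C_0$ are at least $\gamma/n$ apart. An approximation within $\gamma/(3n)$ therefore determines the index in this chain. The lower bound argument of Theorem~\ref{queries} now applies.
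\end{proof}

Finally, we use $C_0$ itself as an oracle. An \emph{evaluation} of $C_0$ takes a description of a channel and returns the number of its capacity, as above. Shannon's theorem passes from the graph to the capacity. One can also pass in the other direction, with hardly any increase of the input alphabet.

\begin{Theorem}\label{onecall}
\mbox{}
\begin{enumerate}
\item For all $n,m\ge2$, the graph $G_W$ can be computed from a description of $W$ with one evaluation of $C_0$ at a channel with $N=n+O(\log^5n)$ inputs and $N$ outputs.
\item For $m=n$ and all sufficiently large $n$, $\CF$ cannot be computed with one evaluation of $C_0$ at a channel with at most $1.4\,n$ inputs.
\end{enumerate}
\end{Theorem}

\begin{proof}
1. Put $J=\binom n2$. For $N\geq n$ we have $\binom N2-\binom n2\ge(N-n)N/2$. So Theorem~\ref{main} gives $J_{C_0}(N,N)\ge J$ for some $N=n+O(\log^5n)$. Fix a chain $S_0\subsetneq\dots\subsetneq S_J$ of $N\times N$ supports with different capacities, and let $V_j$ be the channel whose rows are uniform on the rows of $S_j$.

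Let $\lambda_j$ be the $j$-th elementary symmetric polynomial in the $J$ non-negative numbers $\sum_yW(y|x)W(y|x')$, one for each pair $\{x,x'\}$ of different inputs, with $\lambda_0=1$. If $G_W$ has $e$ edges, then $\lambda_j>0$ exactly for $j\le e$. Hence the channel
\[
W'=\frac{\sum_{j=0}^J\lambda_jV_j}{\sum_{j=0}^J\lambda_j}
\]
can be computed from $W$ and has support $S_e$. The value $C_0(W')$ reveals $e$. We then enumerate the edges of $G_W$ until $e$ of them have appeared.

2. Suppose that such a machine exists, and let $W'$ be the channel at which it evaluates $C_0$. The graph $G_{W'}$ has at most $0.98\,n^2$ edges. Enumerating them yields at most $0.98\,n^2+1$ candidates for $G_{W'}$, and hence for $C_0(W')$. Continuing the machine on each candidate enumerates at most this many values, among them $\CF(W)$. For large $n$ this contradicts Lemma~\ref{list} and Theorem~\ref{feedback}.
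\end{proof}

\section{Conclusion and Discussion}\label{concl}

The non-computability theorem of Boche and Deppe \cite{BD} rests on one jump of $C_0$, from a noiseless to a useless channel. We have seen that a single chain can contain nearly as many jumps of $C_0$ as the dimension count for the confusability graph permits. For large $n$ and $m/\log^5n\to\infty$, an algorithm for $C_0$ can therefore save only a vanishing fraction of the parallel queries by avoiding the construction of Shannon's graph. For $m=n$, it saves asymptotically half of them by avoiding Ahlswede's AVC. The feedback capacity shows that this cost is a different matter from the existence of a formula, since it is given by a linear program and is nevertheless the more expensive of the two capacities.

The exact value of $J_{C_0}(n,m)$ remains open. For $m\ge n$ we know that $\binom n2-J_{C_0}(n,m)$ lies between $(n-2)/2$ and $O(n\log^5n)$, and smaller scales would improve the upper bound directly. We also do not know where, between $m=\log n$ and $m=\log^5n$, the capacity begins to be as expensive as the graph. Finally, all our results concern fixed alphabets. They neither assume nor decide the computability of $\Theta$ as a function on all finite graphs.

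\end{document}
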